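# WHEN REPETITION NEVER SETTLES: UNIVERSAL COMPUTATION ALONG THE EVIDENCE TRAJECTORY OF ROUTED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeating an assertion is a controlled way to test whether a language model can be persuaded. Dense Transformers with rotary position embeddings (RoPE) are known to converge under repetition, and the limit has been used to define persuadability and to locate components that resist evidence. We show that this picture fails for mixture-of-experts models, because *their response to repetition is computationally universal*. One fixed routed Transformer, given a question followed by $N$ copies of a single token, passes through the output sequence of the program encoded by the question as $N$ grows. It uses softmax attention with bounded logits and the standard rotary frequency, keeps an answer margin of at least one, and generates no intermediate tokens. Consequently, whether repetition ever persuades the model is $\Sigma_1$-complete, and whether its answer settles is $\Sigma_2$-complete. The saturated answer can be any limit-computable function of the question, and no computable repetition budget reaches it. The proof rests on a quantitative theorem about circle rotations: finitely many ergodic sums along one prescribed orbit together visit every integer vector.

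## 1 INTRODUCTION

Studies of knowledge conflict ask when external evidence overturns a model's prior answer. Hu et al. (2026) and Anonymous (2027) make the question precise through an *evidence trajectory*. A question is followed by $N$ copies of an assertion, and the preference between two answers is tracked as $N$ increases. Both works prove that the hidden states of a rotary Transformer converge along this trajectory, provided its feed-forward blocks are Lipschitz. The first uses the limit to decide which answers are persuadable. The second approximates it at a large finite budget $N^\star$ and attributes the resulting shift to individual components.

The Lipschitz hypothesis excludes mixture-of-experts models such as Mixtral (Jiang et al., 2024), whose routers make discrete choices. One might expect this to matter little. Attention logits remain bounded, so every individual token receives vanishing weight, and the repeated input supplies nothing new. This leads to our question: *What can a routed Transformer do while it reads the same evidence again and again?*

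We show that it can carry out any computation. Attention to the first token reveals the rotary phase as a faint signal. Routing turns that signal into discrete symbols, and uniform attention adds them up. The resulting sums form integer walks, which we design to search through all integer vectors. The model can then test solutions of a Diophantine equation although its input contains no candidate solutions. Our contributions are as follows:

- **Universality of Repetition.** Every computable sequence of preference revisions occurs, slowed down, along the evidence trajectory of a routed rotary Transformer (Theorem 3.2). The depth and width do not depend on the sequence.

- **Integer Enumeration by a Single Rotation.** For any rotation number with finite irrationality measure, finitely many step functions have ergodic sums that together cover $\mathbb Z^k$ at an explicit rate (Theorem 3.3). The result holds for the specific orbit that RoPE provides.

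- **Limits of Persuasion Analysis.** Persuadability, settling, and the sign of a saturated attribution score are undecidable for fixed models. Emptiness is undecidable even when the input is one repeated token (Section 4).

## 2 RELATED WORK

**Transformers under Repetition.** The convergence theorem of Hu et al. (2026) and Anonymous (2027) is our starting point. For continuous models, the continuity theorem of Pasten et al. (2025) further implies that the limit cannot distinguish two questions of equal length. With routing, we find that the limit need not exist, and that it can solve the halting problem when it does. Li et al. (2027) show that standard RoPE adds no regular languages at fixed precision. At logarithmic precision they recover positions from attention to the first token and Mahler's theorem on $\pi$, using lookup tables that grow with the length. We use the same two ingredients to read the phase, with one set of weights for all lengths. Recovering the reciprocal position by uniform attention is due to Kazemnejad et al. (2023).

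**Undecidability and Universality.** Sälzer et al. (2025) and Yang et al. (2026) prove that Transformer emptiness is undecidable by reduction from Hilbert's tenth problem. We borrow their idea of testing polynomial equations on counts. Their reductions let the input string supply the solution, which a single repeated token cannot do. Indeed, on a one-letter alphabet every count in the programs of Yang et al. is eventually affine in the length. Turing completeness is known with generated intermediate tokens (Pérez et al., 2021), and padding supports search when hard attention can address individual positions (Merrill & Sabharwal, 2025). Neither resource is available here.

**Sums over Rotations.** Step-function cocycles over rotations are classical (Oren, 1983; Conze & Piękniewska, 2014). From that literature we take the method of collecting bounded values at near-return times through the Denjoy–Koksma inequality. Its ergodicity theorems concern almost every starting point. We need one prescribed starting point, a time bound, and a rotation number whose continued fraction is unknown.

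## 3 COMPUTATIONAL CHARACTERIZATION OF THE EVIDENCE TRAJECTORY

We first fix the model, then state the universality theorem, and finally state the enumeration theorem behind it. Throughout, $\|x\|$ is the distance from $x$ to the nearest integer and $|\cdot|$ is the maximum norm. We write $E_j$ and $\ell_j$ for the $j$-fold iterates of $2^x$ and $\log_2x$.

### 3.1 Routed Transformers and the Evidence Trajectory

A *routed Transformer* is a causal pre-norm decoder without biases, evaluated in exact arithmetic. Each sublayer reads $\hat h=\rho(h)h$ and adds its output to the residual stream $h\in\mathbb R^D$. We treat two normalizations:

- the *RMSNorm variant*, with $\rho(h)=(\varepsilon+\sum_ih_i^2/D)^{-1/2}$ for a rational $\varepsilon>0$;
- the *plain variant*, with $\rho=1$.

Attention is scaled dot-product softmax attention with RoPE (Su et al., 2024). A feed-forward sublayer computes linear router scores from $\hat h$ and applies the highest-scoring expert, with ties going to the lowest index. Each expert has the SwiGLU form

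$$W_{\rm down}\big(\mathrm{SiLU}(W_{\rm gate}\hat h)\odot W_{\rm up}\hat h\big).$$

Top-$k$ routing with renormalized gates includes this case, by listing each expert $k$ times. The logits are linear in the final normalized state.

For a question $q\in\{0,1\}^*$, an evidence token $e$ and an answer cue $z$, define

$$x^{(N)}=\mathrm{BOS}\ q\ e^N z,\qquad \phi_q(N)=\log\frac{p(a_e\mid x^{(N)})}{p(a_r\mid x^{(N)})}. \tag{1}$$

Here $a_r$ is the reference answer and $a_e$ is the alternative. The model is *persuaded* at $N$ if $\phi_q(N)>0$. It *settles* on $q$ if the sign of $\phi_q(N)$ is eventually constant.

**Definition 3.1** (Admissible frequency)**.** A computable frequency $\omega$ is *admissible* if the fractional part $\alpha$ of $\omega/2\pi$ satisfies, for some integer $\mu\ge1$,

$$\|n\alpha\|\ge(2n)^{-\mu}\qquad(n\ge1). \tag{2}$$

The standard RoPE schedule contains $\omega=1$ for every base and head dimension. This frequency is admissible because $\pi$ has finite irrationality measure (Mahler, 1953).

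### 3.2 Universality of Repetition

A *revision program* is a Turing machine that, on input $q$, prints a finite or infinite sequence of signs $\sigma_1,\sigma_2,\ldots\in\{-1,+1\}$. We set $\sigma_0=-1$.

**Theorem 3.2** (Universality)**.** *Fix a RoPE schedule containing an admissible frequency, and either normalization. For every revision program there is a routed Transformer such that, for every question $q$:*

1. *$|\phi_q(N)|\ge1$ for all $N\ge0$.*
2. *There are integers $0=N_0<N_1<\cdots$, one for each sign, such that $\operatorname{sign}\phi_q(N)=\sigma_j$ for $N_j\le N<N_{j+1}$. If there is a last sign, it persists forever.*
3. *$N_j$ is at least the number of steps that the program takes to print $\sigma_j$.*

*The residual stream and attention logits are uniformly bounded. The weights are rational in the plain variant and computable in the RMSNorm variant. The program enters only through one integer, which can be computed from it and affects only the router weights.*

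Taking a universal program gives one model that exhibits every computable revision sequence. The last sentence of the theorem rules out hiding the computation in the digits of a real weight. Appendix A constructs the layers, and Appendix C completes the proof.

### 3.3 Integer Enumeration by a Single Rotation

Fix $k\ge1$ and a prime $b>3(k+1)$. Let $\mathcal B=\{r/b,\ r\alpha/b:1\le r<b\}$. For $\beta\in\mathcal B$, define $f^\beta:\mathbb R/\mathbb Z\to\mathbb Z^{k+1}$ by

$$f_i^\beta(x)=\lfloor x-(3i-2)\beta\rfloor-2\lfloor x-(3i-1)\beta\rfloor+\lfloor x-3i\beta\rfloor. \tag{3}$$

The linear parts cancel, so each floor can be replaced by minus the corresponding fractional part. Hence every coordinate is periodic, has mean zero, and has variation at most $4$.

The orbit stays polynomially far from the discontinuities:

$$\|t\alpha-s\beta\|\ge c\,t^{-\mu}\qquad(t\ge1,\ 1\le s<b,\ \beta\in\mathcal B). \tag{4}$$

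Indeed, $b(t\alpha-s\beta)$ is congruent modulo one to $bt\alpha$ or $(bt-sr)\alpha$. Since $b\nmid sr$, Equation 2 applies in both cases.

**Theorem 3.3** (Enumeration)**.** *Suppose that $\alpha$ satisfies Equation 2. There are finitely many functions $g_\tau=\pi_\tau\circ f^{\beta_\tau}$, with $\beta_\tau\in\mathcal B$ and homomorphisms $\pi_\tau:\mathbb Z^{k+1}\to\mathbb Z^k$, and a constant $C_0$ with the following property. Put*

$$S_\tau(n)=\sum_{t=1}^n g_\tau(t\alpha).$$

*For all sufficiently large $X$, all $M\ge1$ and all $a\in\mathbb Z^k$ with $|a|\le M$, there are $\tau$ and $n$ such that*

$$S_\tau(n)=a,\qquad X\le n\le X^{2^{C_0M}}.$$

The proof is in Appendix B. We also use two classical results.

**Denjoy–Koksma inequality** (see Herman, 1979). If $f$ has bounded variation on the circle and $Q$ is the denominator of a convergent of $\alpha$, then for every $x$,

$$\Big|\sum_{t=1}^{Q}f(x+t\alpha)-Q\int f\Big|\le\operatorname{Var}f.$$

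**Bounded Diophantine representation** (Adleman & Manders, 1976; Gaifman & Dimitracopoulos, 1982). Suppose that $R\subseteq\mathbb Z^r$ is decidable in time bounded by a fixed tower of exponentials. Then there are an integer polynomial $P$ and a number $d$ such that $x\in R$ if and only if $P(x,w)=0$ for some integer vector $w$. When $x\in R$, one can take $|w|\le E_d(|x|)$.

## 4 CONSEQUENCES FOR PERSUASION AND ATTRIBUTION

We use standard facts about the arithmetical hierarchy from Soare (1987).

### 4.1 Persuadability and Settling

**Corollary 4.1.** *There is one routed Transformer for which:*

1. *the set of questions on which it is ever persuaded is $\Sigma_1$-complete;*
2. *the set of questions on which it settles is $\Sigma_2$-complete;*
3. *no computable function of the question bounds the first persuading $N$, even over questions on which the answer changes exactly once.*

*Moreover, given a plain routed Transformer with rational weights, it is undecidable whether it is persuaded on some input $\mathrm{BOS}\,e^Nz$. This holds at a fixed depth and width.*

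*Proof.* Apply Theorem 3.2 to the program that runs $q$ as a revision program. The model is ever persuaded exactly when $q$ prints $+1$, which is a $\Sigma_1$-complete condition. It settles exactly when the printed signs change finitely often, which is a $\Sigma_2$ condition. Finiteness of a computably enumerable set is $\Sigma_2$-complete, and it reduces to this condition by printing $+1,-1$ for each new element.

For the third claim, let $q$ simulate a machine and print $+1$ if that machine halts. A computable bound on $N_1$ would bound the halting time. For the last claim, apply the theorem to this program directly and use the empty question. □

### 4.2 Saturated Answers

A set $A$ is *limit-computable*, or $\Delta_2$, if some computable sequence of guesses converges on each $q$ to the truth of $q\in A$. By Shoenfield's limit lemma, these are the sets decidable with an oracle for the halting problem.

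**Corollary 4.2.** *For every limit-computable $A\subseteq\{0,1\}^*$, some routed Transformer settles on every question and is eventually persuaded exactly on $A$.*

*Proof.* Let the revision program print the guesses. □

No larger class is possible for a settling model whose answers at each finite budget are computable, since those answers are themselves such guesses.

### 4.3 Signed Attribution

Anonymous (2027) scores a component $c$ with output $\mathbf v_c$ by its contextual shift attribution

$$\mathcal A_c(N^\star)=\sum_{N=1}^{N^\star}\big\langle\nabla_{\mathbf v_c}\phi_q(N-1),\ \mathbf v_c(N)-\mathbf v_c(N-1)\big\rangle.$$

A negative score indicates resistance to the evidence.

**Corollary 4.3.** *For every limit-computable $A$, some plain routed Transformer has a feed-forward block whose score is eventually $2$ on questions in $A$ and eventually $-2$ on all other questions.*

*Proof.* Start from the model of Corollary 4.2. Add a uniform head and a sign test that detect whether $N\ge1$. Let a final block $c$ write the product $o$ of this indicator and the answer sign (Lemma A.1), and read out the margin $2o-1$. The gradient is constant, so the score telescopes to $2o(N^\star)$. □

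## 5 CONCLUSIONS

Convergence under repeated evidence depends on continuity of the feed-forward blocks. Once experts are selected discretely, a single rotary frequency lets the evidence trajectory simulate any program. Saturation budgets and saturated attribution signs therefore admit no general computable guarantee for routed models.

These are worst-case results. Like the convergence theorem, they assume exact arithmetic and unbounded context. The weights are constructed, the slowdown is enormous, and we make no claim about trained models. We leave open whether rational weights suffice under RMSNorm, and whether persuadability without a margin is decidable for dense rotary models.

## A IMPLEMENTATION DETAILS

Positions are numbered from $0$. Each token embedding consists of a constant coordinate $1$ and a one-hot code. All other coordinates start at zero, and every sublayer writes only to fresh coordinates. Unused sublayers have zero output.

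A *gain* is a product of powers of normalization factors $\rho$ at the current position. By induction over sublayers, the residual stream is bounded by a constant independent of the input and of the router weights. Each of the finitely many gains we use therefore lies in a fixed interval $[1/C,C]$. In the plain variant all gains equal one.

### A.1 Position-Wise Operations

**Lemma A.1.** *Finitely many feed-forward sublayers can write any monomial in existing coordinates, multiplied by a gain. They can also evaluate any Boolean combination of polynomial inequalities in those coordinates. The result is a* bit, *equal to $(\lambda,0)$ for true and $(0,\lambda)$ for false, where $\lambda$ is a gain. Every intermediate output is a bit or a gain times a monomial. The coefficients of the inequalities occur only in router weights.*

*Proof.* Since $\mathrm{SiLU}(u)-\mathrm{SiLU}(-u)=u$, one expert can write the products $\rho^2h_ih_j$. Repeating this $s$ times, with the constant coordinate included, gives all monomials of degree at most $2^s$ with one common gain.

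Any polynomial $P$ is then, up to a positive factor, a linear router score. Give two experts the scores $0$ and $P$, and let them write $(0,\rho^2)$ and $(\rho^2,0)$ respectively. This evaluates $P>0$. Negation swaps the two coordinates of a bit, and disjunction tests whether the sum of the first coordinates is positive. □

By Tarski's quantifier elimination, the lemma covers every first-order condition over the real field. Conditions with rational parameters need only rational weights.

A uniform head whose value is the BOS flag writes $r_n=1/(n+1)$, after a constant rescaling. Any other uniform head writes $r_n$ times a prefix sum. Our conditions may therefore refer to $n$ and to prefix sums directly.

### A.2 Reading the Walks

**Lemma A.2.** *For the functions in Theorem 3.3, the model can make available at position $n$ vectors $Y_\tau(n)=S_\tau(n)+O(1/n)$ that do not depend on the question.*

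*Proof.* **Step 1. Phases.** Flag position $1$ by the test $r_n=1/2$, and write $r_n^{\mu+1}$ up to a gain. For each $s\in\{0,1\}$, use two heads whose keys and values vanish except at position $s$. Their queries and keys lie in the rotary plane of frequency $\omega$. The queries point along its two axes and have size proportional to $r_n^{\mu+1}$.

With suitable signs, the logits at position $s$ are $\kappa\cos((n-s)\omega)$ and $\kappa\sin((n-s)\omega)$, with a common factor $\kappa\asymp n^{-\mu-1}$. All other logits are zero. For $n\ge1$, a head with logit $y$ returns, after a constant rescaling,

$$o=\frac{\exp y}{n+\exp y}.$$

Thus $no/(1-o)-1=\exp y-1=y+O(y^2)$. The direction of the resulting planar vector gives the phase with error $O(\kappa)$. From $s=0$, and from the difference of the two directions, we obtain angles in $[0,1)$ satisfying

$$\tilde x_n=n\alpha+O(n^{-\mu-1})\pmod 1,\qquad \tilde\alpha_n=\alpha+O(n^{-\mu-1}). \tag{5}$$

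**Step 2. Step functions.** For $x,\alpha\in[0,1)$, each floor in Equation 3 is determined by comparing $\alpha$ with finitely many rationals and comparing $x$ with the fractional part of $s\beta$. These are comparisons of arguments on the unit circle. The points involved are $\exp(2\pi ix)$, roots of unity, and powers of the $b$-th root of $\exp(2\pi i\alpha)$ with least nonnegative argument. All are first-order definable from the two directions.

Lemma A.1 therefore evaluates $g_\tau$ at $(\tilde x_n,\tilde\alpha_n)$, using one bit for each possible value. At $n=0$ we assign the value zero. By Equations 4 and 5, the result equals $g_\tau(n\alpha)$ for all large $n$.

**Step 3. Summation.** Everything written so far depends only on $n$. Each written quantity is a bit, a pure gain, or of size $O(1/n)$. The norm of a bit does not depend on its truth value, and all embeddings have the same norm. By induction over sublayers, the squared norm of the stream and every gain are therefore of the form $\text{constant}+O(n^{-2})$.

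After constant rescalings, uniform heads can use the value $g_\tau(t\alpha)+O(t^{-2})$ at position $t$. The prefix sum is $S_\tau(n)+c_\tau+O(1/n)$ for a fixed vector $c_\tau$, which we subtract in all later conditions. In the plain variant $c_\tau$ is an integer vector. In the RMSNorm variant it is the sum of a computable series with terms $O(t^{-2})$, so it is computable. □

### A.3 Reading the Question

**Lemma A.3.** *The model can make available after the question a computable injective fingerprint $\chi(q)\in\mathbb R^2$ with $|\chi(q)|\asymp|q|$. From $q$ one can compute $u\in\mathbb Z^2$ and $v\in\mathbb N$ such that*

$$|v\chi(q)-u|\le1,\qquad |v\chi(q')-u|\ge3\quad\text{for all }q'\ne q. \tag{6}$$

*Proof.* Use one SwiGLU neuron whose gate reads $\zeta(r_t+\zeta')$ and whose other input reads the flag of the token $1$. The constants $\zeta,\zeta'$ are chosen below. A uniform head then provides

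$$\chi_2(q)=\sum_{t:\,q_t=1}s_t,\qquad s_t=\rho_t'\rho_t\,\mathrm{SiLU}\big(\zeta\rho_t(r_t+\zeta')\big),$$

where $\rho_t,\rho_t'$ are the two successive normalization factors at position $t$ when it holds a $1$. A second uniform head sums the flags of all question tokens. Its prefix sum $\chi_1(q)\asymp|q|$ increases strictly when a token is appended. For injectivity it suffices that no nontrivial finite sum $\sum c_ts_t$ with $c_t\in\{0,\pm1\}$ vanishes.

In the plain variant take $\zeta=1$ and $\zeta'=0$. Let $B$ be a common multiple of the numbers $t+1$ involved, and put $\theta=\exp(-1/B)$. Then

$$s_t=\frac1{(t+1)\,(1+\theta^{B/(t+1)})}.$$

These rational functions of $\theta$ have different orders at infinity, so they are linearly independent. Since $\theta$ is transcendental, the sum is nonzero.

In the RMSNorm variant, each sum is a computable real-analytic function of $(\zeta,\zeta')$. Choose $\zeta'>0$ so that the finitely many numbers $\rho_t(r_t+\zeta')$ are distinct, and let $\zeta\to-\infty$. The terms decay at different exponential rates, so the function is not identically zero. Enumerate all the sums and choose nested, shrinking closed rational boxes, with the $j$-th sum nonzero throughout the $j$-th box. Their intersection is a computable pair $(\zeta,\zeta')$ that works.

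Only finitely many fingerprints lie near $\chi(q)$, and their lengths are effectively bounded. We can thus find $v$ such that all other fingerprints are at distance more than $4/v$, and then approximate $v\chi(q)$ by $u$. □

### A.4 A Slow Clock

**Lemma A.4.** *For any fixed $J$, the model can make available nondecreasing quantities $L_1(n),\dots,L_J(n)$ such that $L_j(n)\asymp\ell_j(n)$ for large $n$, uniformly in the question.*

*Proof.* For $j=0,\dots,J-1$, Lemma A.1 and a uniform head provide

$$L_{j+1}(n)=1+\sum_{t=1}^n\frac{\lambda_t}{t+1}\,\mathbf 1\big[\,|\sin2\pi\tilde x_t|\,L_1(t)\cdots L_j(t)\le1\,\big],$$

where the $\lambda_t$ are gains.

Let $T$ be large and $(\log_2T)^{-2}\le\delta\le1$. By Equation 2, the largest convergent denominator $Q\le\sqrt T$ satisfies $(2Q)^\mu>\sqrt T$. Apply Denjoy–Koksma to blocks of length $Q$. The number of $t\in[T,2T)$ for which $t\alpha$ lies in an arc $I$ is then $T|I|+O(T/Q+Q)$. By Equation 5, the number with $|\sin2\pi\tilde x_t|\le\delta$ is therefore $\asymp\delta T$.

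By induction on $j$, this dyadic block contributes to $L_{j+1}$ an amount comparable to

$$\frac1{\ell_1(T)\cdots\ell_j(T)}\asymp\int_T^{2T}\frac{dt}{t\,\ell_1(t)\cdots\ell_j(t)}.$$

Summing over blocks gives $L_{j+1}(n)\asymp\ell_{j+1}(n)$. □

## B PROOF OF THEOREM 3.3

No question appears in this appendix, and $p_j/q_j$ denotes the $j$-th convergent of $\alpha$. We use the standard facts

$$\frac1{2q_{j+1}}<\|q_j\alpha\|<\frac1{q_{j+1}},\qquad q_{j+2}\ge2q_j,\qquad \|t\alpha\|>\frac1{2q_j}\quad(0<t<q_j).$$

Equation 2 gives $q_{j+1}\le(2q_j)^\mu$. By Denjoy–Koksma, every arc longer than $2/q_j$ contains a point $t\alpha$ with $1\le t\le q_j$. Write

$$B^\beta_N(x)=\sum_{t=1}^Nf^\beta(x+t\alpha),\qquad W^\beta(N)=B_N^\beta(0).$$

Then $W^\beta(N+N')=W^\beta(N)+B_{N'}^\beta(N\alpha)$ and $|B^\beta_{q_j}|\le4$. Constants depend only on $\alpha$ and $b$, and $\mathbf e_i$ is the $i$-th unit vector.

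### B.1 Generators at Every Scale

**Lemma B.1.** *There are constants $K,C$ such that, for every large $Q$, some $\beta\in\mathcal B$ has the following property. The vectors $W^\beta(N)$ with*

$$1\le N\le Q^K,\qquad\|N\alpha\|\le1/Q,\qquad|W^\beta(N)|\le C$$

*generate the group $\mathbb Z^{k+1}$.*

*Proof.* Let $m$ be least with $q_m\ge4Q$. Fix an integer $\nu$ with $2^\nu>4b$, and put $q'=q_{m+2\nu}$ and $q''=q_{m+4\nu}$. Then

$$q'>4bq_m,\qquad q''>4bq',\qquad 2q''\le Q^K$$

for a suitable $K$. It suffices to use times $N\le2q''$ with $\|N\alpha\|\le4/q_m$.

**Case 1. Some $m\le j<m+4\nu$ has $q_{j+1}>6bq_j$.** Put $q=q_j$, $\eta=q\alpha-p_j$ and $h=q\eta$. Then $0<|h|<1/(6b)$.

The prime $b$ does not divide both $q$ and $p_j$. If $b\nmid q$, choose $\beta=r/b$ with $rq\equiv1\pmod b$. Otherwise choose $\beta=r\alpha/b$ with $rp_j\equiv1\pmod b$. In both cases

$$q\beta\equiv1/b+\eta'\pmod1,\qquad|\eta'|\le|\eta|.$$

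Let $F=f^{1/b}$. Its $i$-th coordinate is $+1$ on $[\frac{3i-2}b,\frac{3i-1}b)$, is $-1$ on $[\frac{3i-1}b,\frac{3i}b)$, and vanishes elsewhere.

Call an integer $c\in[0,1/|h|]$ *exceptional* if $\|ch-s/b\|\le2|h|$ for some $1\le s<b$. There are at most $5b$ exceptional integers. We claim that every other $c$ in this range satisfies

$$W^\beta((c+1)q)-W^\beta(cq)=B_q^\beta(c\eta)=F(ch). \tag{7}$$

The points $c\eta+t\alpha$, for $1\le t\le q$, lie within $|\eta|$ of the points $c\eta+tp_j/q$, which form a full grid of spacing $1/q$. The distance from that grid to a discontinuity $s\beta$ is $\|ch-sq\beta\|/q$. This exceeds $|\eta|$, because $|s\eta'|\le|h|$ once $q\ge b$. We may therefore replace the orbit by the grid.

Now use the fractional-part form of Equation 3 and Hermite's identity

$$\sum_{t=1}^q\{x+t/q\}=\{qx\}+\frac{q-1}2.$$

Each coordinate of the sum becomes minus a second difference in $s$ of

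$$\{ch-sq\beta\}=\{ch-s/b\}-s\eta'.$$

The term linear in $s$ cancels, which proves Equation 7.

As $c$ increases, $ch$ travels once around the circle. Let $c_i$ be the first nonexceptional integer with $F_i(c_ih)\ne0$. It exists because each cell has length $1/b>6|h|$, and it satisfies $1\le c_i$ and $c_i+1\le1/|h|$.

Before $c_i$, the progression has either crossed the support of each other coordinate completely or has not entered it. A complete crossing contributes at most one in absolute value, since the positive and negative cells have equal length. Exceptional steps contribute $O(1)$ in total. Hence

$$W^\beta(c_iq)=O(1),\qquad W^\beta((c_i+1)q)-W^\beta(c_iq)=\pm\mathbf e_i.$$

Both times are at most $1/|\eta|<2q''$ and satisfy $\|N\alpha\|\le1/q$. This proves the lemma in Case 1.

**Case 2. No such $j$ exists.** Put $q=q_m$ and $\beta=1/b$. Now $q''\le(6b)^{4\nu}q$.

The step function $B_q^\beta$ jumps only at the points $s/b-t\alpha$ with $1\le s\le3(k+1)$ and $1\le t\le q$. Any two of these are more than $\gamma=1/(2bq')$ apart. For equal $t$ their distance is at least $1/b$. For $t\ne t'$ it is at least $\|b(t-t')\alpha\|/b>\gamma$.

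Fix $i$, and choose a jump point $y=(3i-2)/b-t\alpha$ with $\|y\|\le2/q$. The jump there is $\mathbf e_i$. Since $\gamma>2/q''$, there are $1\le N^\pm\le q''$ with $N^-\alpha\in(y-\gamma,y)$ and $N^+\alpha\in(y,y+\gamma)$ modulo one. Therefore

$$\big[W^\beta(N^++q)-W^\beta(N^+)\big]-\big[W^\beta(N^-+q)-W^\beta(N^-)\big]=\mathbf e_i.$$

Each of these four times satisfies $N\le2q''$ and $\|N\alpha\|\le4/q$. It remains to bound $W^\beta(N)$.

Let $N'$ be the integer nearest to $N\alpha$. Consecutive convergents have determinant $\pm1$, so

$$(N,N')=u(q_m,p_m)+v(q_{m+1},p_{m+1})$$

for integers $u,v$. By Cramer's rule, $|u|$ and $|v|$ are of the form

$$|Np_j-N'q_j|\le N\|q_j\alpha\|+q_j\|N\alpha\|=O(1),\qquad j\in\{m,m+1\}.$$

We can thus pass from $0$ to $N$ in $O(1)$ steps of size $\pm q_m$ or $\pm q_{m+1}$, taking the positive steps first. Each step changes $W^\beta$ by at most $4$. □

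### B.2 Combining Scales

**Step 1. Types.** A *type* is a pair $\tau=(\beta,V)$, where $\beta\in\mathcal B$ and $V\subseteq\mathbb Z^{k+1}\cap[-C,C]^{k+1}$ generates $\mathbb Z^{k+1}$. There are finitely many types, say $T$.

For each type, choose a surjective homomorphism $\pi_\tau:\mathbb Z^{k+1}\to\mathbb Z^k$ that kills $\sum_{v\in V}v$. Then

$$-\pi_\tau(v)=\sum_{v'\in V\setminus\{v\}}\pi_\tau(v'),$$

so $\pi_\tau(V)$ generates $\mathbb Z^k$ using addition alone. Every $a$ with $|a|\le M$ is therefore a nonempty sum of at most $C_1M$ elements of $\pi_\tau(V)$, with $C_1$ independent of the type.

**Step 2. Additivity.** Put $Q_l=X^{A^l}$ for $l\ge1$, where $A>\mu(K+1)$ is a fixed integer. Lemma B.1 assigns a type to each scale $Q_l$. By Equation 2, every time supplied at any of these scales is at least $Q_1^{1/\mu}/2\ge X$.

Let $N$ be a time from scale $l\ge2$, and let $N'$ be a sum of times from distinct earlier scales. Then $N'\le2Q_{l-1}^K$. For large $X$,

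$$\|N\alpha\|\le Q_l^{-1}<c\,(2Q_{l-1}^K)^{-\mu}.$$

By Equation 4, translation by $N\alpha$ changes none of the values $f^\beta(t\alpha)$ with $t\le N'$. Hence

$$W^\beta(N+N')=W^\beta(N)+W^\beta(N').$$

By induction, $W^\beta$ is additive on times drawn from distinct scales.

**Step 3. Reaching the target.** Among the first $T\lceil C_1M\rceil$ scales, some type $\tau$ occurs at least $C_1M$ times. Express $a$ as in Step 1, and realize each summand at a different scale of that type. The sum $n$ of the chosen times satisfies $S_\tau(n)=a$ and

$$X\le n\le2Q_{T\lceil C_1M\rceil}^K\le X^{2^{C_0M}}$$

for a suitable $C_0$. □

## C PROOF OF THEOREM 3.2

### C.1 Proof Roadmap

We encode each printed sign by a Diophantine certificate. An evidence position votes for that sign when a walk lands on a certificate while the clock is in a prescribed range. These ranges are so far apart that the votes for each sign outweigh all earlier votes. The model answers by weighted majority.

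To avoid circularity, we fix a universal polynomial first, then the network and its constants, and the simulated program last.

### C.2 Construction and Verification

**Step 1. Certificates.** Regard Turing machine number $\iota$, on input $q$, as printing a triple $(u,v)\in\mathbb Z^2\times\mathbb N$ followed by signs. Put $m_0=\iota+|q|$. For $j\ge1$, let $m_j$ be the least integer $m\ge E_{m_{j-1}}(1)$ such that $j$ signs have been printed within $m$ steps, if there is one.

Let $R(\iota,\sigma,u,v,m)$ state that, for some $q$ and $j\ge1$, the machine prints the triple $(u,v)$, its $j$-th sign is $\sigma$, and $m=m_j$. This relation is decidable within a fixed tower of exponentials: simulate $m$ steps on each question of length at most $m$. Whenever it holds, $\iota\le m$ and $|u|,v\le2^m$.

Bounded Diophantine representation gives a polynomial $P$ and a number $d\ge1$ such that

$$R(\iota,\sigma,u,v,m)\iff\exists w\ \ P(\iota,\sigma,u,v,m,w)=0.$$

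When $R$ holds, the *certificate* $(u,v,m,w)\in\mathbb Z^k$ can be chosen with norm at most $E_d(m)$. The objects $P,d,k$ do not depend on $\iota$.

**Step 2. The network.** Apply Lemmas A.2, A.3 and A.4, in this order, with this $k$ and with $J=d+2$. Write $Y_\tau(n)=(\tilde u,\tilde v,\tilde m,\tilde w)$. A position $n\ge n_0$ holding the token $e$ *votes for* $\sigma$ if some $\tau$ satisfies

$$\begin{gathered}\max\big(\iota,|\chi(q)|,|Y_\tau(n)|\big)\le L_1(n),\qquad |P(\iota,\sigma,Y_\tau(n))|<\tfrac12,\\ |\tilde v\chi(q)-\tilde u|\le2,\qquad \tilde m\le L_J(n)\le\tilde m^2.\end{gathered} \tag{8}$$

Lemma A.1 evaluates these conditions, with $\iota$ and $n_0$ appearing only in router weights.

A uniform head provides the sum $V$ of the signed votes, each multiplied by a gain. A final bit tests $V>0$. The unembedding sends its first coordinate to $a_e$ and its second to $a_r$, scaled so that $|\phi_q(N)|\ge1$. This proves the first assertion. By causality, the vote at a position does not depend on how many tokens follow it.

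The first condition in Equation 8 bounds all arguments by $O(\log n)$, and $Y_\tau(n)-S_\tau(n)=O(1/n)$. We can therefore choose $n_0$, independently of $\iota$ and $q$, so that whenever this condition holds, replacing $Y_\tau$ by $S_\tau$ changes each of $P$, $\tilde v\chi-\tilde u$ and $\tilde m$ by less than $1/2$. We also take $n_0$ large enough for Lemma A.4.

**Step 3. The program.** The estimates below hold for all $m\ge m^*$, where $m^*$ depends only on the constants fixed so far. Let $\iota$ be the index of the machine that computes the triple of Equation 6, prints it, idles for $m^*$ steps, and then runs the given revision program. This index is computable from the program. We have $m_j\ge m^*$ for all $j\ge1$.

**Step 4. Every vote is correct.** Suppose that position $n$ votes for $\sigma$. Then the integer $P(\iota,\sigma,S_\tau(n))$ has absolute value less than one, so it is zero. Hence $S_\tau(n)=(u,v,m,w)$ certifies the $j$-th sign on some question $q'$. Since $|v\chi(q)-u|<3$, Equation 6 forces $q'=q$. Thus

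$$\sigma=\sigma_j,\qquad m_j-1\le L_J(n)\le(m_j+1)^2. \tag{9}$$

Call this a vote of *stage* $j$. The clock is nondecreasing, and $m_{j+1}-1>(m_j+1)^2$. All votes of one stage therefore precede all votes of the next. By Lemma A.4, the votes of stages up to $j$ occur at positions at most $E_J(C(m_j+1)^2)$.

**Step 5. Every stage receives many votes.** Suppose that $\sigma_j$ is printed, and put $m=m_j$. Fix a certificate $a$ for it with $|a|\le E_d(m)$. For a suitable constant $C_2$, Lemma A.4 gives $m+1\le L_J(n)\le(m-1)^2$ throughout

$$I=\big[E_J(C_2m),\ E_J(m^2/C_2)\big].$$

On $I$ we also have $n>\max(n_0,|q|)$ and $L_1(n)\ge cE_{d+1}(C_2m)$. The last quantity exceeds $\iota$, $|\chi(q)|$ and $|a|+1$. Every $n\in I$ with $S_\tau(n)=a$ for some $\tau$ therefore satisfies Equation 8.

In the coordinate $\ell_2(n)$, the interval $I$ has length

$$E_d(m^2/C_2)-E_d(C_2m),$$

whereas a window from Theorem 3.3 has length $C_0E_d(m)$. For large $m$, the interval contains $m$ disjoint windows. Stage $j$ thus receives at least $m_j$ votes.

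**Step 6. The majority follows the program.** Before the first vote, $V=0$ and the answer is $a_r$. Stage $j$ has total weight at least $m_j/C$. For $j\ge2$, the earlier stages have total weight at most $CE_J(C(m_{j-1}+1)^2)$. The former is larger, because $m_j\ge E_{m_{j-1}}(1)$, the height $J$ is fixed, and $m_{j-1}\ge m^*$.

During stage $j$, the sum $V$ moves monotonically in the direction $\sigma_j$ and ends with that sign. The answer therefore changes exactly once if $\sigma_j\ne\sigma_{j-1}$, and does not change otherwise. Let $N_j$ be the repetition count at the change in the first case, and at the first vote of the stage in the second. If there is a last sign, no votes follow its stage. This proves the second assertion.

Finally, Equation 9 and Lemma A.4 give $|q|+N_j\ge E_J((m_j-1)/C)\ge2m_j$. Since $|q|\le m_j$, we obtain $N_j\ge m_j$, which is at least the time taken to print $\sigma_j$. This proves the third assertion. □
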